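\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\E{\mathbb E}
\def\M{\mathbb M}\def\W{\mathbb W}\def\d{\mathrm d}\def\e{\mathrm e}\def\1{\mathbf 1}
\def\na{\nabla}\def\om{\omega}\def\Om{\Omega}\def\de{\delta}\def\ep{\varepsilon}
\def\ga{\gamma}\def\ka{\kappa}\def\la{\lambda}\def\si{\sigma}

\title{\bf Quadratic TCI for autonomous elliptic SDEs\\ with measurable drifts of linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove $T_2(C)$ in the uniform metric for time-homogeneous SDEs whose drift is the sum of an $L^p$ function, $p>d$, and an arbitrary measurable function of linear growth. The diffusion coefficient is uniformly elliptic and H\"older continuous, with gradient in $L^p$. Examples with additive noise show that time-homogeneity cannot be dropped and that, for $d\ge2$, no superlinear growth bound suffices, even for dissipative drifts.
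\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a Polish space $(E,\rho)$ and $k\in\{1,2\}$, put
\[
\W_k(\nu,\mu)=\inf_\pi\Big(\int\rho^k\,\d\pi\Big)^{1/k},\qquad H(\nu|\mu)=\int\log\frac{\d\nu}{\d\mu}\,\d\nu .
\]
Here $\pi$ runs over the couplings of $\nu$ and $\mu$, and $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$. The transportation cost-information inequality (TCI) $T_k(C)$ for $\mu$ is the statement
\[
\W_k(\nu,\mu)^2\le 2CH(\nu|\mu)\quad\text{for all }\nu .
\]
We write $T_k$ when it holds with some finite $C$.

The two inequalities are quite different. By \cite[Theorem 2.3]{DGW}, $T_1$ says exactly that $\mu$ has Gaussian tails. Talagrand's inequality $T_2$ \cite{T} is equivalent to dimension-free Gaussian concentration \cite{G} and implies a Poincar\'e inequality \cite{BGL}. For laws of diffusions, $T_2$ was obtained under Lipschitz or monotonicity conditions in \cite{DGW,P,U}; see \cite{BL} for a recent adapted version with Lipschitz coefficients. Irregular drifts have been treated by changes of variables: in dimension one in \cite{BT}, and for bounded drifts (in small time) or suitably integrable drifts in \cite{BMT}.

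Suo, Yuan and Zhang \cite{SYZ} proved $T_2$ for a Lipschitz drift plus a bounded Dini continuous one. They also considered drifts with an \emph{unbounded measurable} part, either of linear growth or dissipative of order $|x|^{1+r}$, and for these they obtained $T_1$. We ask whether this loss from $T_2$ to $T_1$ is real. There is reason to expect so. At distance $R$, a drift of size $R$ can build barriers that are crossed with probability $\e^{-cR^2}$, and Zvonkin's transformation does not remove them. We know of no earlier work on this question.

It turns out that, under the hypotheses of \cite{SYZ}, $T_2$ holds in the case of linear growth, for every growth constant and every time horizon. In particular it holds in the dissipative case with $r\le0$. For $d\ge2$ it can fail for every $r>0$, and indeed under any superlinear growth bound. It can also fail for time-dependent drifts of linear growth.

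The proof must therefore use time-homogeneity. We make an unlikely path more likely by slowing down one of its fast pieces and postponing all that follows. The postponed part keeps its weight, however irregular the drift. To obtain a Poincar\'e inequality, we pass the delay along the path one short interval at a time. This is a version of the canonical path method \cite{DS}. Dyadic subdivision was used to prove local Poincar\'e inequalities for bridges by Eberle \cite{E}, and the passage from a Poincar\'e inequality to $T_2$ by truncating densities is due to Cattiaux and Guillin \cite{CG}.

Section 2 contains a sufficient and a necessary condition for $T_2$ on a Polish space. The two theorems are stated in Section 3 and proved in Sections 4 and 5.

\section{A general result}

The first lemma is a variant of the truncation argument of \cite{CG}, and the second is a variant of Marton's argument \cite{M}. The letter $C$ denotes constants that may change from line to line.

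\begin{lem}\label{suff}
A probability measure $\mu$ on $(E,\rho)$ satisfies $T_2$ if the following hold for some $C$.
\begin{enumerate}
\item[(a)] $\W_2(g\mu,\mu)^2\le C\int(g-1)^2\d\mu$ for every bounded probability density $g$.
\item[(b)] For each $n\ge1$ there is a Markov kernel $K_n$ such that $\int\rho(\xi,\eta)^2K_n(\xi,\d\eta)\le Cn$ for $\mu$-a.e.\ $\xi$, and $\nu K_n\le(\e^{-n}+\nu(E))\mu$ for every measure $\nu\le\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f$ be a probability density with $H:=H(f\mu|\mu)=\int(f\log f-f+1)\d\mu<\infty$. Pointwise,
\[
(f\wedge\e-1)^2+(f-\e)_+\log f\le C(f\log f-f+1).
\]
For integers $n\ge1$ let $\nu_n=(f-\e)\1_{\{\e^n<f\le\e^{n+1}\}}\mu$ and $m_n=\nu_n(E)$. Then $\sum m_n\le1$ and $\sum nm_n\le CH$. Since $\nu_n\le\e^{n+1}\mu$, (b) gives $\nu_nK_{2n}\le(\e^{1-n}+m_n)\mu$. Hence $\sum\nu_nK_{2n}=g\mu$ with $g\le3$ and $\int g\,\d\mu\le CH$.

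The kernels transport $f\mu$ to $(f\wedge\e+g)\mu$ at quadratic cost at most $C\sum nm_n\le CH$. Also $\int(f\wedge\e+g-1)^2\d\mu\le CH$. Now use (a) and the triangle inequality.
\end{proof}

\begin{lem}\label{nec}
Let $\mu$ satisfy $T_2(C)$. For a Borel set $U$ and $D>0$ put $U^D=\{\rho(\cdot,U)<D\}$. If $\mu(U)>0$ and $\mu(U^D)\le1/3$, then
\[
D^2\le4C\log\big(4\mu(U^D)/\mu(U)\big).
\]
\end{lem}

\begin{proof}
Let $m=3\mu(U^D)$ and $\nu=(1-m)\mu+m\mu(\cdot|U)$. The density of $\nu$ is at most $1$ off $U$ and at most $4\mu(U^D)/\mu(U)$ on $U$, and $m\le\nu(U)\le4m/3$. Thus $H(\nu|\mu)\le\frac{4m}3\log(4\mu(U^D)/\mu(U))$. Every coupling moves mass at least $2m/3$ from $U$ to the complement of $U^D$, so $\W_2(\nu,\mu)^2\ge\frac{2m}3D^2$.
\end{proof}

\section{TCI for SDEs with unbounded measurable drifts}

\subsection{$T_2(C)$ under linear growth}

Let $W$ be a $d$-dimensional Brownian motion, and consider
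\begin{equation}\label{sde}
\d X_t=b(X_t)\d t+\si(X_t)\d W_t,\qquad X_0=x,
\end{equation}
with Borel coefficients. The hypotheses of \cite{SYZ} are as follows, with a fixed $p>d$.
\begin{enumerate}
\item[$(H^\si)$] $\|\na\si\|\in L^p(\R^d)$, $c_0^{-1}I\le\si\si^*\le c_0I$ and $\|\si(y)-\si(z)\|\le c_0|y-z|^\beta$, for some $c_0\ge1$ and $\beta\in(0,1)$.
\item[$(H^b)$] $b=b_1+b_2$ with $b_1\in L^p(\R^d)$, and for some positive constants $\ka_i$ either
\begin{equation}\label{lin}
|b_2(y)|\le\ka_4(1+|y|),
\end{equation}
or, for some $r>-1$,
\begin{equation}\label{diss}
\langle y,b_2(y)\rangle\le-\ka_1|y|^{2+r}+\ka_2,\qquad|b_2(y)|\le\ka_3(1+|y|^{1+r}).
\end{equation}
\end{enumerate}
Then \eqref{sde} is well posed \cite{XZ}. Let $\P^x$ be the law of its solution on $C([0,T];\R^d)$, equipped with the uniform metric. It is proved in \cite{SYZ} that $\P^x$ satisfies $T_1$.

\begin{thm}\label{main}
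Assume $(H^\si)$ and $(H^b)$, with either \eqref{lin}, or \eqref{diss} and $r\le0$. For every $x\in\R^d$ and $T>0$ there is a constant $C$, depending on $x$, $T$ and the coefficients, such that
\[
\W_2(\Q,\P^x)^2\le2CH(\Q|\P^x)
\]
for all probability measures $\Q$ on $C([0,T];\R^d)$.
\end{thm}

\begin{rem}
By tensorization, a function of $N$ independent solutions which is $1$-Lipschitz for $(\sum_i\|\cdot\|_\infty^2)^{1/2}$ has Gaussian concentration with constants independent of $N$. The proof also gives a Poincar\'e inequality on path space, see \eqref{PI}.
\end{rem}

\subsection{Failure of $T_2(C)$}

\begin{thm}\label{counter}
Let $\si=I$ and $x=0$. In each case below there is a drift $b$ for which $\P^0$ satisfies $T_1$ but not $T_2$.
\begin{enumerate}
\item[(1)] Let $d\ge2$ and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. The drift is smooth, $\langle y,b(y)\rangle=-|y|^2$ and $|b(y)|\le|y|(1+\psi(|y|))$, and $T_2$ fails for every $T>0$.
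\item[(2)] Let $d\ge2$ and $r>0$. The drift $b=b_2$ is Borel and satisfies \eqref{diss}, and $T_2$ fails for every $T>0$.
\item[(3)] Let $d=1$ and $T=2$. The drift is Borel and time-dependent, with $|b(t,y)|\le C|y|$.
\end{enumerate}
\end{thm}

\begin{rem}
Thus for $d\ge2$, $T_2$ holds throughout the dissipative class \eqref{diss} if and only if $r\le0$. We do not settle the case $d=1$, $r>0$.
\end{rem}

\section{Proof of Theorem \ref{main}}

Since \eqref{diss} with $r\le0$ implies \eqref{lin}, we assume \eqref{lin}. By translation and scaling we take $x=0$ and $T=1/2$. We regard $\P^y$ as a measure on $\Om=C([0,\infty);\R^d)$, write $\P=\P^0$, and denote expectation under $\P$ by $\E$.

\subsection{A reference diffusion and its bridges}

Put $a=\si\si^*$ and $\mathscr L=\frac12\operatorname{div}(a\na)$. The generator of \eqref{sde} is $\mathscr L+\hat b\cdot\na$, where $\hat b=\hat b_1+b_2$ and $\hat b_1=b_1-\frac12\operatorname{div}a\in L^p$. If $d\ge2$, then $p>2$.

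If $d=1$, we first move $b_1\1_{\{|b_1|\le1\}}$ into $b_2$, so that $b_1\in L^1\cap L^p$. We then change variables by the bi-Lipschitz map $\Psi$ with $\Psi(0)=0$ and $\Psi'(y)=a(y)^{-1}\exp(2\int_0^yb_1/a)$. This does not affect $T_2$ \cite[Lemma 2.1]{DGW}. The new generator has the same form, with the H\"older continuous coefficient $(a\Psi'^2)\circ\Psi^{-1}$, with $\hat b_1=0$, and with $b_2$ of linear growth.

So we may assume that $a$ is uniformly elliptic and $\beta$-H\"older, and that $\hat b_1\in L^p$ with $p>d\vee2$. Let $\M^y$ be the law of the $\mathscr L$-diffusion, $q_t(y,z)$ its symmetric transition density, and $\M_s^{y,z}$ its bridge of duration $s$. By Girsanov's theorem, $\P^y=Z_s\M^y$ up to time $s$, for a positive multiplicative functional $Z$. Thus on $[0,s]$
\[
\P^y=\int\mu_s^{y,z}\,\d z,\qquad\mu_s^{y,z}:=q_s(y,z)\,Z_s\,\M_s^{y,z}.
\]
Statements about $Z$ under a bridge are meant for every $y$ and almost every $z$.

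Let $g_t$ and $g_t^w$ be the centred Gaussian densities with covariances $tI$ and $ta(w)$. Aronson's bounds \cite{A} and the interior Schauder estimate \cite{Li} give
\begin{equation}\label{aron}
C^{-1}g_{t/C}(y-z)\le q_t(y,z)\le Cg_{Ct}(y-z),\qquad|\na q_t(y,z)|\le Ct^{-1/2}g_{Ct}(y-z),
\end{equation}
the last for $t\le1$. Hence we can fix $c>0$ and an integer $L=2^l-1\ge3$ such that
\begin{equation}\label{slow}
q_t(y,z)\le C\e^{-2c|y-z|^2/t}\,q_{Lt}(y,z).
\end{equation}

\begin{lem}\label{sharp}
For every $\Lambda>0$ there is $t_0>0$ such that, for $t\le t_0$ and $w\in\R^d$, the function $\chi(y,z)=\log q_t(y,z)-\log g_t^w(y-z)$ satisfies
\[
|\chi|+\sqrt t\,|\na\chi|\le t^{\beta/4}\qquad\text{when }|y-w|^2+|z-w|^2\le\Lambda t\log(1/t).
\]
\end{lem}

\begin{proof}
Put $\ell=\log(1/t)$. After an affine change of variables and parabolic scaling, the time is $1$, $w=0$, $a(0)=I$, $[a]_\beta\le Ct^{\beta/2}$ and $y,z=O(\sqrt\ell)$. Let $\tilde a$ be $a$ composed with the projection onto the ball of radius $\ell$, and let $\tilde q$ be its kernel. Then $\|\tilde a-I\|\le\vartheta:=Ct^{\beta/2}\ell$. By Duhamel's formula and \eqref{aron}, for $s\le1$ and all $y,z$,
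\[
|\tilde q_s(y,z)-g_s(y-z)|\le\vartheta\int_0^s\!\!\int|\na_v\tilde q_u(y,v)|\,|\na g_{s-u}(v-z)|\,\d v\,\d u\le C\vartheta g_{Cs}(y-z).
\]
Use this at time $s/N$, with $N=\lceil\ell\rceil$, and compose $N$ times. Note that $g_{s(1+u)}(v)\le g_s(v)\e^{u|v|^2/(2s)}$ for $u\ge0$. So for $s\in[1/2,1]$ and $y,z=O(\sqrt\ell)$,
\[
|\tilde q_s(y,z)-g_s(y-z)|\le g_s(y-z)\sum_{k=1}^N\binom Nk(C\vartheta)^k\e^{Ck}\le C\vartheta\ell\,g_s(y-z).
\]
The two diffusions agree until they leave the ball, so $|q_s-\tilde q_s|\le C\e^{-\ell^2/C}$ at these points. Hence the last bound also holds for $q$.

The difference $V=q-g$ solves $\partial_sV=\mathscr LV+\frac12\operatorname{div}((a-I)\na g)$ in either space variable. Apply the Schauder estimate on a parabolic cylinder of radius $\ell^{-1/2}$, on which $g$ varies by a bounded factor. This gives $|\na V|\le C\vartheta\ell^{3/2}g$ at time $1$. So in the scaled variables $|\chi|+|\na\chi|\le Ct^{\beta/2}\ell^{5/2}$.
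\end{proof}

\begin{lem}\label{gir}
For $\la\in\R$ and $\eta>0$ there is $C$ such that, for $s\le1$ and $R\ge1$,
\[
\M_s^{y,z}\big[Z_s^\la\,\1_{\{\sup|\om|\le R\}}\big]\le C\exp\big(\eta|y-z|^2/s+CR^2s\big).
\]
\end{lem}

\begin{proof}
We may replace $b_2$ by $b_2\1_{\{|\cdot|\le R\}}$, which is bounded by $CR$. Let $Q_s$ be the semigroup of $\mathscr L$ and $V=\frac{\la(\la-1)}2\langle a^{-1}\hat b,\hat b\rangle$. By the Girsanov and Feynman--Kac formulas, the density $k_s$ of $\om_s$ under $Z_s^\la\M^y$ is obtained by iterating
\[
k_s=q_s(y,\cdot)+\int_0^sQ_{s-u}\big(Vk_u-\la\operatorname{div}(\hat bk_u)\big)\d u .
\]
Use the norm $\sup_{u\le s_0}(\|k_u\|_1+u^{d/2}\|k_u\|_\infty)$, with $s_0\le R^{-2}$. Split the integral at $s/2$ and apply \eqref{aron} and H\"older's inequality. The integral operator then has norm at most $C_\la(s_0^{(1-d/p)/2}+R\sqrt{s_0})$, which is below $1/2$ if $s_0$ is a small multiple of $R^{-2}$. The semigroup property now gives $k_s\le C_\la s^{-d/2}\e^{C_\la R^2s}$ for all $s$.

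Dividing by $q_s(y,z)$ proves the assertion with some $\eta=C_*$ that does not depend on $\la$. For general $\eta$, apply this to $m\la$ with $m\ge1\vee(C_*/\eta)$ and use Jensen's inequality.
\end{proof}

\subsection{Slowing down a path}

Let $n\ge1$ be a real parameter. We use constants $\theta\in(0,1)$, $A$, $B$, $\ep\in(0,1]$ and $j_0$. They are fixed in this order and do not depend on $n$. The value of $\ep$ is chosen in the next two subsections, and $j_0$ is taken large at the end. A dyadic interval has \emph{level} $i$ if its length is $2^{-i}$. Put
\[
R_j=\sqrt{2^j(n+\ep j)}.
\]
When $j$ is given, write $\de=2^{-j}$ and $y_k=\om_{k\de}$. Call $j\ge j_0$ \emph{bad} for $\om$ if
\[
\text{(i)}\ \max_{k\le2^j}|y_k|>R_j\qquad\text{or}\qquad\text{(ii)}\ \max_{1\le k\le2^j}|y_k-y_{k-1}|^2>A(n+j)\de .
\]
For large $A$, \eqref{aron} and the Borel--Cantelli lemma show that only finitely many $j$ are bad, $\M^0$-a.s.\ and hence $\P$-a.s. Let $\Om_j$ be the event that $j$ is the largest bad index, and $\Om_*$ the event that there is none.

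A path on an interval with endpoints in $\de\mathbb Z$ is \emph{$j$-regular} if its increment over every dyadic subinterval of level $i\ge j$ is at most $\sqrt{B(n+i)2^{-i}}$. Take $B\ge4A$. On $\Om_j$ the path is $j$-regular on $[0,1]$, and since $j+1$ is not bad,
\begin{equation}\label{onOj}
|y_k|\le2R_j,\qquad|y_k-y_{k-1}|^2\le4A(n+j)\de,\qquad1\le k\le2^j .
\end{equation}
By dyadic chaining, the oscillation of a $j$-regular path over any interval of length $(L+1)\de$ is at most
\begin{equation}\label{osc}
C_B\sqrt{(n+j)\de}.
\end{equation}
For $j\ge j_0$ this is at most $\theta R_j$, and $\theta R_j\ge1$.

Let $|y-z|^2\le4A(n+j)\de$. On the first three quarters of its lifetime, $\M_{L\de}^{y,z}$ has density at most $C\e^{CA(n+j)}$ with respect to $\M^y$. The corresponding statement holds for the reversed bridge. So the bridge fails to be $j$-regular with probability at most
\[
C\e^{CA(n+j)}\sum_{i\ge j}2^{i-j}\e^{-B(n+i)/C}.
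\]
We choose $B$, in terms of $A$, to make this at most $1/2$.

Let $m_s(y,z)$ be the $\mu_s^{y,z}$-measure of the $j$-regular paths. Put $\Theta(y,z)=m_\de(y,z)/m_{L\de}(y,z)$ for $y,z$ as above, and $\Theta(y,z)=0$ otherwise. By the Cauchy--Schwarz inequality,
\[
m_{L\de}(y,z)\ge\frac{q_{L\de}(y,z)}{4\,\M_{L\de}^{y,z}[Z_{L\de}^{-1}\1_{\{j\text{-regular}\}}]}.
\]
Use \eqref{slow}, and Lemma \ref{gir} with $\la=\pm1$, $\eta=c/2$ and $R=2(|y|\vee\theta R_j)$. We obtain
\begin{equation}\label{ratio}
\Theta(y,z)\le C_1\exp\big(-c|y-z|^2/\de+C_1\de(|y|\vee\theta R_j)^2\big),
\end{equation}
where $C_1$ does not depend on $\theta,A,B,\ep,n,j$. We fix $\theta$ and $A$ so that, in addition to the requirement above,
\[
\tfrac c4\log^2\theta\ge C_1+1,\qquad cA\ge C_1+2 .
\]

For $\om\in\Om_j$ and $1\le k\le2^j$, define a random path $S_k\om$ in three pieces:
\begin{itemize}
\item up to time $(k-1)\de$ it equals $\om$;
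\item for the next $L\de$ units of time it is drawn from $\mu_{L\de}^{y_{k-1},y_k}$, restricted to $j$-regular paths and normalized;
\item afterwards it equals $t\mapsto\om_{t-(L-1)\de}$.
\end{itemize}
Below, $\E$ also averages over such extra randomness. For nonnegative measurable $w$ and $G$,
\begin{equation}\label{push}
\E\big[\1_{\Om_j}w(y_0,\dots,y_k)G(S_k\om)\big]\le\E\big[w(y_0,\dots,y_{k-1},y_{k-1+L})\,\Theta(y_{k-1},y_{k-1+L})\,G(\om)\big].
\end{equation}
Indeed, given the past up to time $(k-1)\de$, with $y=y_{k-1}$, the future has law $\int\mu_s^{y,z}\otimes\P^z\,\d z$ both for $s=\de$ and for $s=L\de$. The last factor is the same in the two cases because the equation is autonomous. Bound $\1_{\Om_j}$ by the indicator that the $k$-th piece is $j$-regular and satisfies the second bound in \eqref{onOj}. The replacement then turns the middle factor into $\Theta(y,z)\1_{\{j\text{-regular}\}}\mu_{L\de}^{y,z}$, which proves \eqref{push}.

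\begin{lem}\label{gain}
Outside $\Om_*$ one can choose $k$ at random, depending on $\om$, so that $S\om:=S_k\om$ satisfies
\[
\E\big[\1_{\Om_*^c}G(S\om)\big]\le\tfrac14\e^{-\theta^2n}\,\E G\quad\text{for all }G\ge0,\qquad\sup_{[0,1]}|S\om-\om|\le C\sqrt n .
\]
On $\Om_*$ we have $\sup_{[0,1]}|\om|\le C\sqrt n$.
\end{lem}

\begin{proof}
The two uniform bounds follow from \eqref{osc} and from $R_{j_0}\le C\sqrt n$.

Let $\om\in\Om_j$, and suppose first that (i) holds. Put
\[
M_k=R_j\wedge\max\{\theta R_j,|y_0|,\dots,|y_k|\},\qquad w_k=\frac{\log(M_k/M_{k-1})}{\log(1/\theta)} .
\]
Then $\sum_{k\le2^j}w_k=1$, and the indices with $w_k\ge\de/2$ carry at least half of this sum. Choose $k$ among them with probability proportional to $w_k$. This probability is at most $2w_k\1_{\{w_k\ge\de/2\}}$, a function of $y_0,\dots,y_k$.

If $w_k\ge\de/2$, then $|y_{k-1}|\vee\theta R_j\le M_{k-1}$ and $|y_k|\ge M_k$. Hence
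\[
|y_k-y_{k-1}|\ge M_k-M_{k-1}\ge\tfrac12\de M_{k-1}\log(1/\theta),
\]
and \eqref{ratio} gives $\Theta(y_{k-1},y_k)\le C_1\e^{-\de M_{k-1}^2}\le C_1\e^{-\theta^2(n+\ep j)}$. Moreover, for every path,
\[
\sum_kw_k(y_0,\dots,y_{k-1},y_{k-1+L})\le\sum_k\frac{\log(M_{k-1+L}/M_{k-1})}{\log(1/\theta)}\le L .
\]
By \eqref{push}, these $\om$ contribute at most $2LC_1\e^{-\theta^2(n+\ep j)}\E G$.

If (i) fails, choose the first $k$ whose increment exceeds the bound in (ii). Then $|y_{k-1}|\le R_j$, so $\Theta(y_{k-1},y_k)\le C_1\e^{-2(n+j)}$. Summing \eqref{push} over the $2^j$ values of $k$, these $\om$ contribute at most $C_1\e^{-(n+j)}\E G$.

It remains to sum over $j\ge j_0$ and take $j_0$ large.
\end{proof}

\subsection{Local Poincar\'e inequalities}

In this subsection $n=1$. A \emph{test function} is $F(\om)=f(\om_{t_1},\dots,\om_{t_m})$, with distinct dyadic times $t_i>0$ and $f\in C_b^1$. Put $|\na F|=\sum_i|\na_if|$, and let $|\na_IF|$ be the same sum over the $t_i$ in the interior of $I$.

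\begin{lem}\label{local}
If $\ep$ is small and $j_0$ is large, the following hold for all test functions $F$.
\begin{enumerate}
\item[(1)] Let $j\ge j_0$, $s=(L+1)2^{-j}$ and $|y|\le2R_j$, and let $F$ depend on the path on $[0,s]$. There is a number $\bar F$, measurable in all parameters, with
\[
\int_{\{j\text{-regular}\}}|F-\bar F|^{3/2}\d\mu_s^{y,z}\le C2^{-5j/8}\int|\na_{[0,s]}F|^{3/2}\d\mu_s^{y,z}.
\]
\item[(2)] If $F$ depends on the path on $[0,1]$, there is a number $\bar F$ with $\E[\1_{\Om_*}|F-\bar F|^{3/2}]\le C\E|\na F|^{3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: truncated midpoints.} The interval $[0,s]$ has level $i_0=j-l$, and we may assume $j+1\le2i_0$. Let $I\subset[0,s]$ be dyadic of level $i\ge i_0$. If the path takes the values $u,v$ at the ends of $I$ and $m$ at its midpoint, put $\xi_I=2^{i/2}(m-\frac{u+v}2)$.

For a large constant $D$, independent of $\ep$, every $j$-regular path from $y$ to $z$ satisfies $|y-z|^2\le Di_02^{-i_0}$ and belongs to
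\[
\mathcal K=\{|\xi_I|^2\le Di\text{ for all }i\ge i_0\text{ and all }I\text{ of level }i\}.
\]
We may assume the bound on $|y-z|$, since otherwise there is nothing to prove. By induction on $i$, paths in $\mathcal K$ have increments at most $5\sqrt{Di2^{-i}}$ at level $i$. In particular they stay in the ball of radius $3R_j$.

Under $\M_s^{y,z}$, given the values on the grid of level $i$, the $\xi_I$ of that level are independent with densities
\[
2^{-id/2}q_t(u,m)q_t(m,v)/q_{2t}(u,v),\qquad t=2^{-i-1}.
\]
Suppose the coarser variables satisfy the constraints of $\mathcal K$. For any fixed $D'$ and large $j_0$, Lemma \ref{sharp} shows that this density is within a factor $2$ of that of $N(0,a(u)/4)$ on $\{|\xi|^2\le D'i\}$. By \eqref{aron}, it is everywhere at most $C\exp(CDi-|\xi|^2/C)$. Taking first $D$ and then $D'$ large, the event $|\xi_I|^2>Di$ has conditional probability at most $4^{-i}$.

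Let $\pi_I$ be this law conditioned on $|\xi_I|^2\le Di$. Let $\ga$ be the law of the path built level by level from the $\pi_I$. There are at most $2^i$ intervals of level $i$, so
\begin{equation}\label{comp}
\1_{\mathcal K}\M_s^{y,z}\le\ga\le2\cdot\1_{\mathcal K}\M_s^{y,z},
\end{equation}
and the same holds on every dyadic subinterval, given its end values. Put $\nu=Z_s\ga/\ga(Z_s)$ and $\bar F=\nu(F)$. For (1) it suffices to prove
\begin{equation}\label{goal}
\nu\big(|F-\nu F|^{3/2}\big)\le C2^{-5j/8}\,\nu\big(|\na_{[0,s]}F|^{3/2}\big).
\end{equation}

A Gaussian measure conditioned on a ball satisfies the Gaussian isoperimetric inequality with the same constant \cite{BaL}. It therefore satisfies $L^\ka$ Poincar\'e inequalities, and these survive a change of density bounded above and below. So, uniformly in $I$,
\begin{equation}\label{onept}
\|h-\pi_Ih\|_{L^\ka(\pi_I)}\le C\|\na h\|_{L^\ka(\pi_I)},\qquad1\le\ka\le2 .
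\end{equation}

\emph{Step 2: the measure $\ga$.} Fix $I$ of level $i$ and the values at its ends. Let $\ga_I$ be the conditional law of the path on $I$, and let $\ga^\xi=\ga_I(\cdot\,|\,\xi_I=\xi)$. Let $F$ be a test function of that path. For $k>i$, let $F_k$ be its conditional expectation under $\ga_I$ given the grid of level $k$. Then $F_k=F$ for large $k$, and
\[
F_k=\int F_{k+1}\prod_{J\subset I\text{ of level }k}\pi_J(\d\xi_J).
\]
Differentiate this identity, with the $\xi_J$ fixed, in a direction that moves each interior grid value at speed at most $1$. The midpoints then also move at speed at most $1$, so the derivative of the integrand is at most $|\na_IF_{k+1}|$.

The derivative of the measures contributes $\sum_J\operatorname{Cov}(F_{k+1},s_J)$, where $s_J$ is the derivative of $\log(q_t(u,m)q_t(m,v))$ for the interval $J$. If $q_t$ were replaced by $g_t^w$ with $w$ fixed, $s_J$ would not depend on $\xi_J$, by the parallelogram identity. By Lemma \ref{sharp}, $s_J$ therefore oscillates by at most $C2^{k/2-\beta k/4}$ as a function of $\xi_J$. By \eqref{onept} with $\ka=1$, the $J$-th covariance is at most $C2^{-\beta k/4}$ times the conditional mean of $|\na_mF_{k+1}|$, where $m$ is the midpoint value of $J$. Hence
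\[
|\na_IF_k|\le(1+C2^{-\beta k/4})\,\ga_I\big[|\na_IF_{k+1}|\;\big|\text{ grid of level }k\big].
\]
These factors have a finite product. So $h_0(\xi):=\ga^\xi(F)$ satisfies
\begin{equation}\label{grad}
|\na h_0(\xi)|\le C2^{-i/2}\ga^\xi(|\na_IF|).
\end{equation}

Now reveal the $\xi_J$ one at a time, level by level. Given the variables that precede $\xi_J$, the path on $J$ has law $\ga_J$ and is independent of the path off $J$. By Jensen's inequality, the corresponding martingale difference $d_J$ can be estimated with the path off $J$ frozen, using \eqref{onept} and \eqref{grad} on $J$. The von Bahr--Esseen inequality \cite{BE} states that $\|\sum d_J\|_\ka^\ka\le2\sum\|d_J\|_\ka^\ka$ for $1\le\ka\le2$. At each level $\sum_J|\na_JF|^\ka\le|\na_IF|^\ka$. Summing over the levels gives
\begin{equation}\label{gammaP}
\|F-h_0(\xi)\|_{L^\ka(\ga^\xi)}\le C2^{-i/2}\big\||\na_IF|\big\|_{L^\ka(\ga^\xi)} .
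\end{equation}

\emph{Step 3: the measure $\nu$.} Let $Z_I$ be the Girsanov weight of the path on $I$. Let $\nu_I$ and $\nu^\xi$ be the normalizations of $Z_I\ga_I$ and $Z_I\ga^\xi$. Apply \eqref{comp} and Lemma \ref{gir} to the two halves of $I$, with $R=3R_j$. Since $R_j^22^{-i}\le2^l(1+2\ep i)$,
\[
\ga^\xi(Z_I^{\pm5})\le K_i:=C_\eta\exp\big((50\eta D+C_\eta\ep)i\big),
\]
where $C_\eta\ge1$ does not depend on $\ep$. Choose $\eta$, and then $\ep$, so small that $K_i^5\le C2^{i/8}$.

The law of $\xi_I$ under $\nu_I$ has density between $K_i^{-1}$ and $K_i$ with respect to $\pi_I$. By H\"older's inequality, for every $G$,
\[
\nu^\xi(|G|)\le K_i\|G\|_{L^{5/4}(\ga^\xi)},\qquad\|G\|_{L^{5/4}(\ga^\xi)}\le K_i\|G\|_{L^{3/2}(\nu^\xi)} .
\]
Let $h(\xi)=\nu^\xi(F)$. By \eqref{grad}, and \eqref{gammaP} with $\ka=5/4$,
\[
|h-h_0|(\xi)+|\na h_0|(\xi)\le CK_i^22^{-i/2}\big\||\na_IF|\big\|_{L^{3/2}(\nu^\xi)} .
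\]
Applying \eqref{onept} to $h_0$, we obtain
\[
\nu_I\big(|h(\xi_I)-\nu_IF|^{3/2}\big)\le CK_i^52^{-3i/4}\,\nu_I\big(|\na_IF|^{3/2}\big)\le C2^{-5i/8}\,\nu_I\big(|\na_IF|^{3/2}\big).
\]
Since $Z$ is multiplicative, the conditional independence used in Step 2 also holds for $\nu$, with $\nu_J$ in place of $\ga_J$. The same martingale argument, summed over $i\ge j-l$, gives \eqref{goal}.

\emph{Step 4: proof of (2).} On $\Om_*$, the values on the grid of level $j_0$ in $[0,1]$ lie in the convex body on which (i) and (ii) both fail for $j_0$. Also $|\xi_I|^2\le Di$ at all levels $i\ge j_0$. Let $\ga$ now draw the grid values uniformly from this body and then fill in the path as in Step 1. On the set of paths so obtained, $\P$ and $Z_1\ga$ agree up to a density bounded above and below, with bounds depending on $j_0$.

Repeat Steps 2 and 3 with one more martingale difference, which reveals the whole initial grid. For this difference the role of \eqref{onept} is played by the Poincar\'e inequality for Lebesgue measure on a convex body. The proofs of \eqref{grad} and \eqref{gammaP} apply with $|\na F|$ in place of $|\na_IF|$, and the conditional moments of $Z_1^{\pm5}$ are bounded by Lemma \ref{gir}. This proves (2).
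\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
We check the two conditions of Lemma \ref{suff}.

\emph{Step 1: an $L^{3/2}$ Poincar\'e inequality.} Take $n=1$, and require also that $4C_1\ep\le(\log2)/16$. Let $F$ be a test function depending on the path on $[0,1/2]$. For $\om\in\Om_j$ we have $F(S_k\om)=F(\om)$ when $k>2^{j-1}$. Sample all the $S_k\om$ on one probability space. By telescoping and H\"older's inequality,
\begin{equation}\label{tele}
|F(\om)-F(S\om)|^{3/2}\le2^{j/2}\sum_{k=1}^{2^{j-1}}|F(S_k\om)-F(S_{k+1}\om)|^{3/2}.
\end{equation}
The paths $S_k\om$ and $S_{k+1}\om$ agree off the interior of $I_k=[(k-1)\de,(k+L)\de]$. Both are $j$-regular on $I_k$, and their value at its left end has norm at most $2R_j$. By \eqref{onOj}, \eqref{ratio} and \eqref{push}, the image of $\1_{\Om_j}\P$ under either map is at most $C_1\e^{4C_1(1+\ep j)}\P\le C2^{j/16}\P$.

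Freeze the path off the interior of $I_k$, and compare both values of $F$ with the number $\bar F$ of Lemma \ref{local}(1). This gives
\[
\E\big[\1_{\Om_j}|F(S_k\om)-F(S_{k+1}\om)|^{3/2}\big]\le C2^{j/16-5j/8}\,\E|\na_{I_k}F|^{3/2}.
\]
The $I_k$ have bounded overlap, so $\sum_k|\na_{I_k}F|^{3/2}\le C|\na F|^{3/2}$. Since $\frac12+\frac1{16}-\frac58<0$, we can sum \eqref{tele} over $j$ to get
\[
\E\big[\1_{\Om_*^c}|F(\om)-F(S\om)|^{3/2}\big]\le C\E|\na F|^{3/2}.
\]
Now take $\bar F$ from Lemma \ref{local}(2). Then
\[
\E|F-\bar F|^{3/2}\le C\E|\na F|^{3/2}+\sqrt2\,\E\big[\1_{\Om_*^c}|F(S\om)-\bar F|^{3/2}\big].
\]
By Lemma \ref{gain}, the last term is at most $\frac{\sqrt2}4\E|F-\bar F|^{3/2}$. Hence $\E|F-\bar F|^{3/2}\le C\E|\na F|^{3/2}$.

\emph{Step 2: condition (a).} Let $m$ be a median of $F$. Apply Step 1 to $(F-m)_\pm^{4/3}$, which vanish with probability at least $1/2$. We get $\E(F-m)_\pm^2\le C\E[(F-m)_\pm^{1/2}|\na F|^{3/2}]$. By H\"older's inequality,
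\begin{equation}\label{PI}
\operatorname{Var}_\P(F)\le C_P\,\E|\na F|^2 .
\end{equation}
It is known that a Poincar\'e inequality implies (a); see \cite{Liu}. We recall the Hamilton--Jacobi argument, which goes back to \cite{BGL}, because our norm is not Euclidean.

Let $\mu$ be the marginal of $\P$ on a dyadic grid in $(0,1/2]$, with the norm $\|y\|=\max_i|y_i|$. The dual norm of a gradient is $\sum_i|\na_i\cdot|$. Since $\mu$ has a density, \eqref{PI} extends to bounded Lipschitz functions $\varphi$. The function $\varphi_t(y)=\inf_z\{\varphi(z)+\|y-z\|^2/(2t)\}$ satisfies $\partial_t\varphi_t=-\frac12|\na\varphi_t|^2$ almost everywhere.

For a bounded probability density $f$, put $f_t=f+(1-t)^2(1-f)\ge(1-t)^2$ and $v=\int(f-1)^2\d\mu$. For almost every $t\in(0,1)$,
\[
\frac{\d}{\d t}\int\varphi_tf_t\,\d\mu\le-\frac{(1-t)^2}2\mu(|\na\varphi_t|^2)+2(1-t)\sqrt{C_Pv\,\mu(|\na\varphi_t|^2)}\le2C_Pv .
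\]
Integrating and using Kantorovich duality, $\W_2(f\mu,\mu)^2\le4C_Pv$. Projection onto a grid does not increase the variance of a density. Piecewise linear interpolations converge in $\W_2$, because $\E\sup_{[0,1/2]}|\om|^2<\infty$ by $T_1$. So (a) holds on $C([0,1/2];\R^d)$.

\emph{Step 3: condition (b).} Define $K_n$ as follows. Extend the given path beyond time $1/2$ according to $\P$, and use Lemma \ref{gain} with the parameter $n/\theta^2$. Off $\Om_*$, replace $\om$ by $S\om$. On $\Om_*$, replace it by an independent sample of $\P$. Finally restrict to $[0,1/2]$. The mean squared displacement is at most $Cn$, and a measure $\nu\le\P$ of mass $m$ is sent to a measure at most $(\e^{-n}+m)\P$.
\end{proof}

\section{Proof of Theorem \ref{counter}}

In each case we contradict Lemma \ref{nec} along a sequence $R=R_n\to\infty$. For (1) and (2) it suffices to treat $d=2$. For larger $d$, add independent coordinates with drifts $-y_i$ and $-|y_i|^ry_i$ respectively, and recall that $T_2$ passes to Lipschitz images.

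\begin{proof}[Proof of (1)]
Choose $R_1\ge1$, $R_{n+1}\ge3R_n$, and an increasing sequence $0<\alpha_n\le\psi(R_n)$ with $\alpha_n/\alpha_{n-1}\to\infty$. Let $\alpha$ be smooth and nondecreasing, zero on $[0,R_1]$ and equal to $\alpha_n$ on $[R_n+1,R_{n+1}]$. On $\R^2=\mathbb C$ put $b(y)=(-1+\mathrm i\alpha(|y|))y$. The solution can be realized as
\[
X_t=\exp\Big(\mathrm i\int_0^t\alpha(|Y_s|)\d s\Big)Y_t,
\]
where $Y$ is the planar Ornstein--Uhlenbeck process with drift $-y$ and $Y_0=0$. So $\sup_{[0,T]}|X|$ has Gaussian tails, and $T_1$ holds.

Let $h=\pi/\alpha_n$, $U=\{|\om_T-\om_{T-h}|\ge R\}$ and $v=(1-\e^{-2T})/2$. While $|X|\le R$, the drift moves $X$ by at most $(1+\alpha_{n-1})Rh\le R/4$ in time $h$. By the tail estimate for suprema of Gaussian processes, and since $h\to0$,
\[
\P^0(U^{R/4})\le\P\big(\sup\nolimits_{[0,T]}|Y|>R\big)+\P(|W_h|>R/4)\le\e^{-(1+o(1))R^2/(2v)} .
\]
Fix $u\in(0,1/4)$. Suppose that $|Y_{T-h}|/R\in[1+2u,1+3u]$ and that $Y$ stays within $uR$ of $Y_{T-h}$ on $[T-h,T]$. Then the extra rotation over this interval is exactly $\pi$, so $|X_T-X_{T-h}|=|Y_T+Y_{T-h}|\ge R$. Thus
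\[
\P^0(U)\ge\e^{-((1+2u)^2+o(1))R^2/(2v)} .
\]
As $u$ is arbitrary, $\log(\P^0(U^{R/4})/\P^0(U))=o(R^2)$. By Lemma \ref{nec}, $T_2$ fails.
\end{proof}

\begin{proof}[Proof of (2)]
Let $R_1=100$ and $R_{n+1}=R_n^{2+r}$. For constants $v\ge2$, $h=1/(6v)$ and $\ka\ge1$, chosen below, put
\[
E_n=\big([R_n,R_{n+1})\times[hR_n/2,3hR_n]\big)\cup\big([3R_n,R_{n+1})\times[-hR_n,hR_n]\big).
\]
Define $b=(b^1,b^2)$ by $b^1(y)=-|y_1|^ry_1$ and
\[
b^2(y)=vR_n^{1+r}\ \text{ on }E_n,\qquad b^2(y)=-\ka|y_2|^ry_2\ \text{ off }\bigcup\nolimits_nE_n .
\]
On $E_n$ we have $|y|\le2y_1$ and $\langle y,b(y)\rangle\le-y_1^{2+r}/2$. So \eqref{diss} holds. By \cite{SYZ}, $\P^0$ satisfies $T_1$, and by \cite[Section 5]{SYZ}, for some $\la>0$,
\begin{equation}\label{expint}
\E\exp\Big(\la\int_0^T|X_t|^{2+2r}\d t\Big)<\infty .
\end{equation}

Let $\tau=\inf\{t:X_t^2\ge hR\}$ and $\phi(t)=\P(\tau\le t)$; superscripts on processes denote coordinates. We use the rescaled process $Y_t=X_{tR^{-r}}/R$ and its noise $N_t=W_{tR^{-r}}/R$. The drift of $Y^2$ equals $v$ on $E_n/R$.

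\emph{Step 1: a lower bound.} The process $Y^1$ solves a one-dimensional equation that does not involve $v$ or $\ka$. By the Freidlin--Wentzell lower bound, there is $C_0=C_0(r)$ such that, for large $n$, $Y^1$ stays in $[3,5]$ during $[1,2]$ with probability at least $2\e^{-C_0R^{2+r}}$. Independently, $\sup_{[0,2]}|N^2|\le h/8$ with probability at least $1/2$.

On these two events $Y^2\ge-h/4$ on $[0,2]$, because $b^2\ge0$ where $y_2\le0$. So $Y^2$ has drift $v$ during $[1,2]$ until it reaches $h$, which it must do. Hence, for large $n$,
\begin{equation}\label{low}
\phi(T/2)\ge\e^{-C_0R^{2+r}}.
\end{equation}

We can now fix the constants. Let $\Gamma^2=16(C_0+2)$. Choose $t_1\in(0,1)$ with $\Gamma\sqrt{t_1}+3^{1+r}t_1\le1/2$, and put $v=2/t_1$. Choose $t_2>0$ with $\Gamma\sqrt{t_2}<h/4$, and $\ka$ with $\ka(h/4)^{1+r}\ge v\vee(\Gamma/\sqrt{t_2})$.

\emph{Step 2: from height $hR$ to height $2hR$.} Put $N^3=\int\operatorname{sgn}(Y^2-h/2)\,\d N^2$. Let $G$ be the event that $\sup_{[0,T]}|X|\le R_{n+1}/2$ and that, for $i=1,2$, each of $N^1,N^2,N^3$ oscillates by at most $\Gamma\sqrt{t_i}$ on every subinterval of $[0,TR^r]$ of length $t_i$. By $T_1$, the Gaussian maximal inequality and \eqref{low},
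\[
\P(G^c)\le C\e^{-R_{n+1}^2/C}+CR^r\e^{-\Gamma^2R^{2+r}/16}=o(\phi(T/2)).
\]

We claim that $X^1_\tau\ge2R$ on $G\cap\{\tau\le T\}$. Consider the final passage of $Y^2$ from $h/4$ to $h$, during which $Y^2\in[h/4,h]$. Suppose $Y^1<3$ throughout its initial part, up to the first visit to $h/2$. Then the drift of $Y^2$ there is at most $-\Gamma/\sqrt{t_2}$, and $Y^2$ can rise by at most $\Gamma\sqrt{t_2}<h/4$, which is absurd. So $Y^1\ge3$ at some time in the passage.

If the claim failed, $Y^1$ would then cross the interval $(2,3)$ during the passage. By the choice of $t_1$, this takes longer than $t_1$. Meanwhile the drift of $Y^2$ points away from $h/2$ and has size at least $v$. By Tanaka's formula, $|Y^2-h/2|$ would increase by at least $vt_1-\Gamma\sqrt{t_1}\ge3/2>h$. This contradiction proves the claim.

Now restart at $\tau$ from a point with $2R\le X^1_\tau\le R_{n+1}/2$. With probability at least $1/2$, both coordinates of $N$ move by at most $h/8$ during the next $t_1$ units of rescaled time. Then $Y$ stays in $E_n/R$ until $Y^2$ reaches $2h$, and this happens within that time. So with $\Delta=t_1R^{-r}$, the strong Markov property gives
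\begin{equation}\label{ride}
\P\big(\max\nolimits_{[0,s+\Delta]}X^2\ge2hR\big)\ge\phi(s)/4,\qquad T/2\le s\le T-\Delta .
\end{equation}

\emph{Step 3: $\phi$ grows slowly.} Fix $u\in(0,h/2)$. In the ball of radius $2uR$ we have $|b|\le M:=C(uR)^{1+r}$. There $V(t,y)=\P^y(\tau\le t)$ is a nonnegative solution of the Kolmogorov equation. The parabolic Harnack inequality \cite{Li} at scale $1/M$ gives
\[
V(t,y)\le CV(t+M^{-2},y')\qquad\text{for }t\ge T/4,\ \ |y|,|y'|\le uR,\ \ |y-y'|\le1/M .
\]
Join $y$ to $0$ in $\lceil uRM\rceil$ steps. The total time used tends to $0$, since $r>0$. Therefore
\[
\sup_{|y|\le uR}V(T/4,y)\le\e^{C(uR)^{2+r}}\phi(T/2),
\]
with $C$ independent of $u$.

Split $[0,T]$ into eight equal intervals. If $\tau$ lies in one of the last seven, apply the strong Markov property at the first visit to $\{|y|\le uR\}$ in the preceding interval, when there is such a visit. This yields
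\[
\phi(T)\le8\sup_{|y|\le uR}V(T/4,y)+\P\Big(\int_0^T|X_t|^{2+2r}\d t\ge\frac T8(uR)^{2+2r}\Big).
\]
The last term is $o(\phi(T/2))$, by \eqref{expint}, \eqref{low} and $r>0$. Since $u$ is arbitrary, $\log(\phi(T)/\phi(T/2))=o(R^{2+r})$.

The interval $[T/2,T]$ contains of order $R^r$ consecutive intervals of length $\Delta$. So for some $s\in[T/2,T-\Delta]$ we have $\log(\phi(s+\Delta)/\phi(s))=o(R^2)$. Take $U=\{\max_{[0,s+\Delta]}\om^2\ge2hR\}$. Then $\P^0(U^{hR})\le\phi(s+\Delta)\to0$, and \eqref{ride} gives $\log(\P^0(U^{hR})/\P^0(U))=o(R^2)$. By Lemma \ref{nec}, $T_2$ fails.
\end{proof}

\begin{proof}[Proof of (3)]
Let $R_n=8^n$ and $K=512$. Put $b(t,y)=KR_n\operatorname{sgn}(y-R_n)$ if $t>1$ and $|y-R_n|<R_n/2$ for some $n\ge1$, and $b(t,y)=0$ otherwise. Then $|b(t,y)|\le2K|y|$. Gronwall's inequality gives Gaussian tails, and hence $T_1$.

Let $U=\{\om_2\ge5R/4\}$. By considering paths with $X_1\in[2R,2R+1]$ that stay within $R/4$ of $X_1$ afterwards, we get $\P^0(U)\ge\e^{-3R^2}$ for large $n$. On $U^{R/2}\setminus U$ we have $|X_2-R|<R/4$.

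Let $W'=\int\operatorname{sgn}(X-R)\,\d W$. While $t>1$ and $|X_t-R|<R/2$, Tanaka's formula gives $\d|X_t-R|\ge KR\,\d t+\d W'_t$. Apply this from the last time in $[2-1/K,2]$ at which $|X-R|\ge R/2$, or from $2-1/K$ if there is no such time. In both cases, $|X_2-R|<R/4$ forces $W'$ to oscillate by at least $R/4$ on $[2-1/K,2]$. This has probability at most $2\e^{-KR^2/128}=2\e^{-4R^2}$. Hence $\P^0(U^{R/2})/\P^0(U)\to1$, and $T_2$ fails by Lemma \ref{nec}.
\end{proof}

\end{document}
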